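# Distributed Bayesian Inference in Linear Mixed-Effects Models to Any Accuracy with Messages of Optimal Length

Claude

*Autonomous unpublished manuscript*

## Abstract

One-round divide-and-conquer methods approximate a posterior distribution from messages computed on subsets of the data. For linear mixed-effects models with $n$ subjects, Srivastava and Xu (2021) give an $o(n^{-1/2})$ bound on the Wasserstein error of such a method. They assume a known error variance, fixed dimensions, asymptotically identical subset designs, and posterior distributions in a common location-scatter family. We construct a one-round algorithm that needs none of these assumptions and has error at most $n^{-A}$ for any prescribed $A$. The number of subsets and the partition are arbitrary, and a finite-sample bound holds for every value of the responses. With $p$ fixed effects and $q$ random effects, each subset reads its data once and sends $O\{(p+1)^2\log^{2q-1}n\}$ numbers. The exponent $2q-1$ is smaller than the dimension of the covariance parameter when $q\ge3$, and we prove that it is optimal. For fixed $p,q$ and subsets of size $m$, a worst-case error $\epsilon\le cn^{-1/2}$ requires continuous messages of dimension exactly of order $\min\{m,\log^{2q-1}(1/\epsilon)\}$. We also find the optimal order of the number of bits.

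**Key words:** Approximate sufficient statistics; Communication lower bound; Divide-and-conquer; Monte Carlo error; Variance components; Wasserstein distance.

## 1 Introduction

Posterior sampling in a linear mixed-effects model is expensive when there are many subjects. Each subject has its own marginal covariance matrix, so every likelihood evaluation visits all of them. Divide-and-conquer methods split the subjects into $k$ subsets, process these in parallel, and combine the results after one round of communication. We study how accurate the combined distribution can be and how much the subsets must communicate.

Three lines of work are relevant. The first combines subset posterior distributions through a Wasserstein barycenter (Srivastava et al., 2018), averaged quantiles (Li et al., 2017), or affine transformations of draws (Xue and Liang, 2019; Vyner et al., 2022). Our starting point is the location-scatter Wasserstein posterior (LS-WASP) of Srivastava and Xu (2021). Their Theorems 4.1 and 4.2 bound its Monte Carlo and statistical errors by $o(n^{-1/2})$ in probability. These results assume a common location-scatter family, a known error variance, fixed dimensions, and the same limiting design on every subset. The Monte Carlo bound also needs $T\gg n^2$ iterations per subset. The extension by Shyamalkumar and Srivastava (2020) keeps the location-scatter assumption and takes $k$ bounded, and that of Wang and Srivastava (2021) relies on asymptotically normal subset posteriors.

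The second line communicates more. Some methods use several rounds (Jordan et al., 2019; Zhou et al., 2021). Others reconstruct the mixed-model likelihood exactly in one round from a separate summary of each cluster (Luo et al., 2022; Limpoco et al., 2024; Hanada et al., 2026). Here a cluster is a subject, so these messages grow linearly with the subset size.

The third line uses approximate sufficient statistics. Huggins et al. (2017) obtain them for generalized linear models from a polynomial approximation of the log-likelihood, and we adopt their idea. Applied directly to a $q\times q$ covariance parameter, it needs order $\log^{q(q+1)/2}(1/\epsilon)$ coefficients for accuracy $\epsilon$. When $q=1$, the underlying approximation problem concerns kernels such as $\log(x+y)$ and is well understood (Webb, 2025).

We show that the mixed-model likelihood needs only order $\log^{2q-1}(1/\epsilon)$ coefficients. For the six random effects in the MovieLens analysis of Srivastava and Xu (2021), the exponent is 11 instead of 21. The resulting algorithm improves their statistical error from $o(n^{-1/2})$ to any power of $1/n$, and its combination step has no Monte Carlo error. It allows an unknown error variance, growing $p$, a singular random-effects covariance matrix, and partitions that depend on the responses. We then prove a matching lower bound for deterministic one-round rules. To our knowledge, the exponent $2q-1$ is new in both directions.

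The improvement comes from changing the messages, and we claim no better rate for LS-WASP itself. By our lower bound, no fixed number of continuous statistics per subset, such as posterior means and covariances, gives error $o(n^{-1/2})$ uniformly over data sets as the subset size grows.

## 2 Background on the marginal likelihood in linear mixed-effects modeling

For subjects $i=1,\ldots,n$, let

$$
y_i=X_i\beta+Z_iLb_i+e_i,\qquad b_i\sim N_q(0,I),\qquad e_i\sim N_{s_i}(0,\sigma^2R_i), \tag{1}
$$

with all $b_i$ and $e_i$ independent. The matrices $X_i\in\mathbb R^{s_i\times p}$, $Z_i\in\mathbb R^{s_i\times q}$, and $R_i\succ0$ are known, and $L$ is lower triangular. Write

$$
s=\sum_is_i,\quad D=LL^\top,\quad\Gamma=D/\sigma^2,\quad\bar q=q(q+1)/2,\quad\theta=\{\beta,\operatorname{vech}(L),\sigma^2\}.
$$

The prior is $\pi$ and the full data posterior is $\Pi_n$. A known $\sigma^2$ corresponds to a point mass prior. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $W_2$ for the Wasserstein distance of order 2.

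Suppose that $a_-I\preceq Z_i^\top R_i^{-1}Z_i\preceq a_+I$ for every $i$. We approximate the likelihood on

$$
\Theta_*=\{\theta:\gamma_-I\preceq\Gamma\preceq\gamma_+I\}.
$$

Throughout, any one of the following cases holds.

| Case | Designs | Parameter set | $\rho$ |
|---|---|---|---|
| (i) | arbitrary: $a_-=0$, $a_+=\infty$ | $0<\gamma_-<\gamma_+<\infty$ | $\frac{\gamma_+-\gamma_-}{\gamma_++\gamma_-}$ |
| (ii) | $0=a_-<a_+<\infty$ | $0=\gamma_-<\gamma_+<\infty$ | $\frac{a_+\gamma_+}{2+a_+\gamma_+}$ |
| (iii) | $0<a_-<a_+<\infty$ | unrestricted: $\gamma_-=0$, $\gamma_+=\infty$ | $\frac{a_+-a_-}{a_++a_-}$ |

Taking limits for infinite values, define

$$
\lambda_\pm=\frac{a_\pm}{1+\gamma_-a_\pm},\qquad\lambda=\frac{\lambda_++\lambda_-}2,\qquad\psi_+=\Big(\lambda+\frac1{\gamma_+-\gamma_-}\Big)^{-1}.
$$

In each case, $\rho=\psi_+(\lambda_+-\lambda_-)/2<1$. The data enter the likelihood through

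$$
V_i=R_i+\gamma_-Z_iZ_i^\top,\quad Y_i=[X_i\ \ y_i],\quad B_i=\lambda I-Z_i^\top V_i^{-1}Z_i,\quad U_i=Z_i^\top V_i^{-1}Y_i,
$$

and $G_0=\sum_iY_i^\top V_i^{-1}Y_i$. For the parameters, put $v=(-\beta^\top,1)^\top$, $\Delta=\Gamma-\gamma_-I$, and $\Psi=\Delta(I+\lambda\Delta)^{-1}$.

The covariance matrix of $y_i$ is $\sigma^2(V_i+Z_i\Delta Z_i^\top)$, and

$$
I+Z_i^\top V_i^{-1}Z_i\Delta=(I-B_i\Psi)(I+\lambda\Delta).
$$

By the Woodbury and determinant identities, the log-likelihood on $\Theta_*$ is, up to an additive constant,

$$
\ell(\theta)=\ell_0(\theta)-\frac12\sum_i\log\det(I-B_i\Psi)+\frac1{2\sigma^2}\sum_iv^\top U_i^\top\Psi(I-B_i\Psi)^{-1}U_iv, \tag{2}
$$

where

$$
\ell_0(\theta)=-\frac s2\log\sigma^2-\frac n2\log\det(I+\lambda\Delta)-\frac{v^\top G_0v}{2\sigma^2}.
$$

The eigenvalues of $Z_i^\top V_i^{-1}Z_i$ lie in $[\lambda_-,\lambda_+]$, and $0\preceq\Psi\preceq\psi_+I$. Hence $\|B_i\|\,\|\Psi\|\le\rho$, and both sums in (2) have geometrically convergent power series.

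## 3 Distributed Bayesian inference using additive summaries

### 3.1 First step: partitioning of subjects

Divide the subjects into disjoint sets $\mathcal I_1,\ldots,\mathcal I_k$, keeping the observations of each subject together. Any $1\le k\le n$ is allowed. The sets may have unequal sizes and may depend on the covariates and responses.

### 3.2 Second step: summaries on the subsets

For a symmetric $q\times q$ matrix $B$, let $\wedge^lB$ and $\vee^lB$ be the restrictions of $B^{\otimes l}$ to antisymmetric and symmetric tensors, written in fixed orthonormal bases (Bhatia, 1997, Section I.5). These are symmetric matrices of orders $\binom ql$ and $\binom{l+q-1}{q-1}$, with $\vee^0B=1$.

Fix a degree $r\ge1$. An index $\nu$ consists of integers $1\le u\le r$ and $1\le l\le\min(u,q)$, a position in $\wedge^lB$, and a position in $\vee^{u-l}B$. Let $\phi_\nu(B)$ be the product of the entries in these two positions, and set $w_\nu=(-1)^{l-1}l/u$. Gradients are taken on the space of symmetric matrices with the trace inner product.

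**Lemma 3.1** *For symmetric $B$ and $\Psi$,*

$$
\sum_{u=1}^r\frac{\operatorname{tr}\{(B\Psi)^u\}}u=\sum_\nu w_\nu\phi_\nu(\Psi)\phi_\nu(B),\qquad
\sum_{u=1}^r\Psi(B\Psi)^{u-1}=\sum_\nu w_\nu\phi_\nu(\Psi)\nabla\phi_\nu(B). \tag{3}
$$

*The number $N_r$ of indices satisfies*

$$
N_r\le\binom{2q}q\,r\binom{r+q-2}{q-1}^2\le4^qr^{2q-1}. \tag{4}
$$

All proofs are in the Supplementary Materials. Subset $j$ sends its numbers of subjects and observations, together with

$$
G_{j0}=\sum_{i\in\mathcal I_j}Y_i^\top V_i^{-1}Y_i,\qquad g_{j\nu}=\sum_{i\in\mathcal I_j}\phi_\nu(B_i),\qquad G_{j\nu}=\sum_{i\in\mathcal I_j}U_i^\top\nabla\phi_\nu(B_i)U_i. \tag{5}
$$

This takes one pass through the subset and produces $O\{(p+1)^2N_r\}$ numbers.

### 3.3 Third step: combining the summaries

Summing the messages gives $n,s,G_0,g_\nu$, and $G_\nu$. Define

$$
\delta_r=\frac{\rho^r}{1-\rho},\qquad H(\theta)=nq+\frac{2v^\top G_0v}{\sigma^2}.
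$$

For $\theta\in\Theta_*$, set

$$
\tilde\ell(\theta)=\ell_0(\theta)+\frac12\sum_\nu w_\nu\phi_\nu(\Psi)\Big(g_\nu+\frac{v^\top G_\nu v}{\sigma^2}\Big)-\frac{\delta_r}2H(\theta), \tag{6}
$$

and put $\tilde\ell=-\infty$ elsewhere. The combined posterior is $\tilde\Pi_n(d\theta)\propto e^{\tilde\ell(\theta)}\pi(d\theta)$. The last term in (6) ensures that $\tilde\ell\le\ell$, so truncation cannot create spurious mass in the tails.

> **Algorithm 1: One-round posterior computation.**
>
> 1. **Input:** the subsets, the constants $a_\pm,\gamma_\pm$, a degree $r$, a prior, and a function $f$ of $\theta$.
> 2. **Do:**
>    - (a) Compute (5) on all subsets in parallel.
>    - (b) Add the messages and form (6).
>    - (c) Run a sampler with target $\tilde\Pi_n$ to obtain $\theta^{(1)},\ldots,\theta^{(T)}$.
> 3. **Return:** $\theta^{(t)}$ and $f(\theta^{(t)})$ for $t=1,\ldots,T$.

Because the messages are additive, $\tilde\Pi_n$ does not depend on $k$ or on the partition. For fixed $q$, evaluating (6) costs $(p+1)^2$ times a polynomial in $r$. The prior can be changed without contacting the subsets again.

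## 4 Theoretical properties of the algorithm

### 4.1 Accuracy in finite samples

For a measurable vector-valued function $f$, let $\Pi_{nf}$ and $\tilde\Pi_{nf}$ be the laws of $f(\theta)$ under $\Pi_n$ and $\tilde\Pi_n$. Put $\xi=\min(1,\delta_rH)$ on $\Theta_*$ and $\xi=1$ elsewhere, and define

$$
\eta=\int\xi\,d\Pi_n\le\delta_r\int_{\Theta_*}H\,d\Pi_n+\Pi_n(\Theta_*^c).
$$

The first theorem does not assume that the responses follow (1).

**Theorem 4.1** *For all $n,p,q$, all responses, and all partitions,*

$$
\ell-\delta_rH\le\tilde\ell\le\ell\quad\text{on }\Theta_*. \tag{7}
$$

*For every prior such that $\Pi_n$ is proper and $\eta<1$, we have $(1-\eta)\tilde\Pi_n\le\Pi_n$ as measures. The total variation distance between $\tilde\Pi_n$ and $\Pi_n$ is at most $\eta$, and*

$$
W_2^2(\tilde\Pi_{nf},\Pi_{nf})\le\frac{2\eta}{1-\eta}\int\|f\|^2d\Pi_n+2\int\xi\|f\|^2d\Pi_n. \tag{8}
$$

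*If $\pi$ is a probability measure on $\Theta_*$, then under the prior predictive distribution*

$$
E\eta\le\delta_r\{nq+2s+2n\lambda_+E_\pi(\operatorname{tr}\Gamma)\}. \tag{9}
$$

The bound (9) does not involve $p$, so it covers $p>n$ and sparsity priors. If $\rho$ is fixed and the factor in braces is polynomial in $n$, a degree of order $\log n$ gives expected total variation error $n^{-A}$. At this degree, (4) and $\binom{r+q}q\le\{e(1+r/q)\}^q$ give $N_r=n^{o(1)}$ whenever $q=o(\log n)$. The number of all monomials of this degree in $\bar q$ variables is already superpolynomial when $q^2/\log n\to\infty$.

### 4.2 Monte Carlo and statistical errors

The Monte Carlo error studied by Srivastava and Xu (2021) comes from estimating subset means and covariances. Algorithm 1 has no such error because (5) is computed exactly. Simulation enters only in step (c), where Metropolis–Hastings draws agree with those of the corresponding full data sampler with high probability.

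**Theorem 4.2** *Under the conditions of Theorem 4.1, consider Metropolis–Hastings chains for $\Pi_n$ and $\tilde\Pi_n$ with the same proposal density and the same initial law, which is at most $\kappa\Pi_n$. They can be coupled so that their first $T$ draws are identical with probability at least $1-2\kappa T\eta$.*

For the statistical error, let the data follow (1) with parameter $\theta_0$. Stack the $X_i$ into $X$, and let $\Omega_0$ be the true covariance matrix of the stacked responses. We assume the following, for some constants $c,C>0$.

1. The quantities $q,a_\pm,\gamma_\pm,L_0$, and $\sigma_0^2>0$ are fixed. Also $\Gamma_0\prec\gamma_+I$, and either $\gamma_-=0$ or $\Gamma_0\succ\gamma_-I$.
2. We have $p\log n=o(n)$, $s\le n^C$, and $\|\beta_0\|\le n^C$. The eigenvalues of $X^\top\Omega_0^{-1}X$ lie in $[n^{-C},n^C]$.
3. The full data Fisher information for $(\sigma^2,D)$ at $\theta_0$ is at least $cnI$.
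4. The prior has a possibly improper Lebesgue density. It is at most $e^{o(n)}$ everywhere and at least $e^{-o(n)}$ within distance $1/n$ of $\theta_0$.

If $\sigma^2$ is known, that coordinate is omitted from Assumptions 3 and 4.

None of the assumptions concerns an individual subset or the shape of a posterior distribution. In cases (ii) and (iii), Assumption 1 permits a singular $D_0$. Assumptions 2 and 3 replace the subset-level design limits of Srivastava and Xu (2021). For fixed $p$, Assumption 4 covers both the flat priors in their theory and the Gaussian and inverse-gamma priors in their algorithm.

**Theorem 4.3** *Suppose that Assumptions 1–4 hold and that $\|f(\theta)\|\le C(1+\|\theta\|)^C$. There are constants $c',C'>0$ such that, with $P_{\theta_0}$-probability tending to one,*

$$
W_2(\tilde\Pi_{nf},\Pi_{nf})\le n^{C'}\rho^{r/2}+e^{-c'n}
$$

*simultaneously for all $r\ge C'\log n$, all $k\le n$, and all partitions. In particular, for each $A>0$, messages of $O\{(p+1)^2\log^{2q-1}n\}$ numbers give*

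$$
W_2(\tilde\Pi_{nf},\Pi_{nf})\le n^{-A}
$$

*with probability tending to one.*

The theorem applies to $\theta$, to $D$, and to the correlation matrix of the random effects. If $D_0\succ0$ and no bounds on $\Gamma_0$ are known, one can use case (i) with $\gamma_+=1/\gamma_-$ increasing arbitrarily slowly to infinity. A degree of order $\gamma_+^2\log n$ then gives error $n^{-A}$.

### 4.3 Optimal message length

Fix $p$ and $q$, and let $\sigma^2=1$. Let the prior be a probability measure with bounded support, under which $D$ has a continuous positive density near $\gamma_0I$ for some $\gamma_0>0$. Truncated Gaussian and flat priors on $(\beta,L)$ are examples. Let $\mathcal C_K$ be the class of data sets in which $s_i$, $\|y_i\|$, $\|X_i\|$, $\|Z_i\|$, $\|R_i\|$, and $\|R_i^{-1}\|$ are at most $K$ for all $i$. There are $k\ge2$ subsets of size $m=n/k$.

A *one-round rule* computes a deterministic message from each subset and maps the $k$ messages, in any way, to a probability measure. It is *$\epsilon$-accurate* if this measure is within $W_2$-distance $\epsilon$ of $\Pi_n$ for every data set in $\mathcal C_K$.

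Let $N_{\rm real}(\epsilon)$ be the least $N$ for which an $\epsilon$-accurate rule exists with messages in $\mathbb R^N$ that are continuous in the responses. Without continuity, one real number could encode a whole subset. Define $N_{\rm bit}(\epsilon)$ in the same way using arbitrary messages in $\{0,1\}^N$.

**Theorem 4.4** *Let $K$ be a sufficiently large constant. There are $c_0,n_0>0$ such that, for all $k\ge2$ and $m\ge1$ with $n=km\ge n_0$, and all $0<\epsilon\le c_0n^{-1/2}$,*

$$
N_{\rm real}(\epsilon)\asymp\min\Big\{m,\log^{2q-1}\frac1\epsilon\Big\},\qquad
N_{\rm bit}(\epsilon)\asymp\min\Big\{m,\log^{2q-1}\frac1\epsilon\Big\}\log\frac1\epsilon.
$$

*The constants depend only on $p,q,K$, and the prior.*

The optimal order is attained by Algorithm 1 or by sending the raw data, whichever is shorter. Uniform accuracy $n^{-A}$ therefore costs only a constant factor more than accuracy $c_0n^{-1/2}$. Letting $\epsilon\to0$ shows that exact recovery needs order $m$ numbers, as in the lossless algorithms cited in Section 1.

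## 5 Discussion

One pass through the data and one round of communication recover the posterior distribution of a linear mixed-effects model to any polynomial accuracy. The worst-case cost is governed by $2q-1$, the dimension of the set of symmetric matrices of rank two. The proof of the lower bound explains this: the reciprocal of a determinant is the Laplace transform of a measure on such matrices.

The results have some limits. Theorem 4.4 concerns deterministic rules and worst-case data, and shorter messages may suffice for random partitions of homogeneous data. It does not determine the optimal dependence on $p$. Theorem 4.2 transfers the guarantees of a full data sampler but does not establish a mixing time. Finally, the constant in (4) is large, and the required degree grows as $\rho$ approaches one. We report no numerical experiments, and an ordinary monomial basis may be smaller at low degrees.

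## Supplementary Materials

The positive constants $c,C$ may change from line to line. They never depend on $n,m,k,r$, or $\epsilon$.

### S.1 Proof of Lemma 3.1

Let $\mathsf e_l$ and $\mathsf h_l$ be the elementary and complete homogeneous symmetric polynomials in the eigenvalues of $B\Psi$. As formal series,

$$
\det(I-zB\Psi)=\sum_{l=0}^q(-z)^l\mathsf e_l,\qquad\det(I-zB\Psi)^{-1}=\sum_{l\ge0}z^l\mathsf h_l.
$$

Comparing coefficients in $-z\,\partial_z\log\det(I-zB\Psi)$ gives a classical form of Newton's identities:

$$
\operatorname{tr}\{(B\Psi)^u\}=\sum_{l=1}^{\min(u,q)}(-1)^{l-1}l\,\mathsf e_l\mathsf h_{u-l}.
$$

Tensor powers are multiplicative, so $\mathsf e_l=\operatorname{tr}\{(\wedge^lB)(\wedge^l\Psi)\}$ and $\mathsf h_l=\operatorname{tr}\{(\vee^lB)(\vee^l\Psi)\}$. By symmetry, each trace is the sum of the products of corresponding entries. This proves the first identity in (3), and its gradient in $B$ is the second.

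For each $u$, there are at most $\sum_l\binom ql^2\binom{r+q-2}{q-1}^2$ indices. Since $\sum_{l=0}^q\binom ql^2=\binom{2q}q$ and $\binom{r+q-2}{q-1}\le r^{q-1}$, (4) follows. ∎

### S.2 Proof of Theorem 4.1

The symmetric matrix $M_i=\Psi^{1/2}B_i\Psi^{1/2}$ has norm at most $\rho$, and

$$
-\log\det(I-B_i\Psi)=\sum_{u\ge1}\frac{\operatorname{tr}M_i^u}u,\qquad\Psi(I-B_i\Psi)^{-1}=\sum_{u\ge1}\Psi^{1/2}M_i^{u-1}\Psi^{1/2}.
$$

The terms with $u\le r$ are those in (3). The remainders are at most $q\delta_r$ in absolute value and $\psi_+\delta_r$ in norm, respectively. Also $\sum_i\|U_iv\|^2\le\lambda_+v^\top G_0v$ and $\lambda_+\psi_+\le2$. Truncation therefore changes (2) by at most $\delta_rH/2$, which proves (7).

Put $\Lambda=\tilde\ell-\ell\le0$ and $\eta_0=\int(1-e^\Lambda)d\Pi_n$. By (7), $1-e^\Lambda\le\xi$, so $\eta_0\le\eta$. The decomposition

$$
\Pi_n=(1-\eta_0)\tilde\Pi_n+(1-e^\Lambda)\Pi_n
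$$

gives the domination and total variation bounds.

To prove (8), leave the common mass $(1-\eta_0)\tilde\Pi_n$ in place, and couple $\eta_0\tilde\Pi_n$ with $(1-e^\Lambda)\Pi_n$ arbitrarily. The squared transport cost for $f$ is at most

$$
2\eta_0\int\|f\|^2d\tilde\Pi_n+2\int\xi\|f\|^2d\Pi_n,
$$

and $\tilde\Pi_n\le\Pi_n/(1-\eta)$.

Finally, the prior predictive mean of $\int H\,d\Pi_n$ equals $\int E_\theta H(\theta)\,\pi(d\theta)$. This gives (9), because

$$
E_\theta(v^\top G_0v/\sigma^2)=s+\sum_i\operatorname{tr}(Z_i^\top V_i^{-1}Z_i\Delta)\le s+n\lambda_+\operatorname{tr}\Gamma.\qquad∎
$$

### S.3 Proof of Theorem 4.2

Use the same proposals and uniform variables in both chains until they separate, as in Nicholls et al. (2012). Let $F=F(\theta,\theta')$ be the joint density of $\theta\sim\Pi_n$ and its proposal $\theta'$. Write $F'=F(\theta',\theta)$, $\Lambda=\Lambda(\theta)$, and $\Lambda'=\Lambda(\theta')$. The two acceptance probabilities satisfy

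$$
F\alpha=\min(F,F'),\qquad F\tilde\alpha=\min(F,F'e^{\Lambda'-\Lambda}).
$$

If $\Lambda'\le\Lambda$, then $0\le F(\alpha-\tilde\alpha)\le F'(1-e^{\Lambda'})$, because $\Lambda\le0$. If $\Lambda'>\Lambda$, then $e^\Lambda F\tilde\alpha\le F\alpha\le F\tilde\alpha$. In both cases,

$$
F|\alpha-\tilde\alpha|\le F(1-e^\Lambda)+F'(1-e^{\Lambda'}).
$$

This also holds when $\Lambda=-\infty$, however $\tilde\alpha$ is defined there. The right side integrates to $2\eta_0$. By invariance, the law of the full data chain is at most $\kappa\Pi_n$ at every step. A union bound over $T$ steps finishes the proof. ∎

### S.4 Proof of Theorem 4.3

We bound the posterior tails by the testing method of Schwartz (1965) and then apply (8). Put

$$
\chi=(\sigma^2-\sigma_0^2,D-D_0),\qquad\tau=\max(\|\chi\|,\|\beta-\beta_0\|),\qquad z=\Omega_0^{-1/2}(y-X\beta_0).
$$

Under $P_\theta$, the vector $z$ is Gaussian with mean $\Omega_0^{-1/2}X(\beta-\beta_0)$ and covariance $I+J(\chi)$, where

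$$
J(\chi)=\Omega_0^{-1/2}\operatorname{diag}_i(\chi_1R_i+Z_i\chi_2Z_i^\top)\,\Omega_0^{-1/2}
$$

is linear in $\chi=(\chi_1,\chi_2)$. Since $Z_iZ_i^\top\preceq\lambda_+V_i$, the blocks of $\Omega_0$ satisfy

$$
\sigma_0^2R_i\preceq\sigma_0^2V_i\preceq\Omega_{0i}\preceq\sigma_0^2(1+\lambda_+\|\Gamma_0\|)V_i. \tag{10}
$$

The Fisher information in direction $\chi$ is $\|J(\chi)\|_F^2/2$. Thus (10) and Assumption 3 give

$$
\|J(\chi)\|\le C\|\chi\|,\qquad\|J(\chi)\|_F\ge c\sqrt n\,\|\chi\|. \tag{11}
$$

By Assumption 1, we can fix $\zeta>0$ such that $\|\chi\|\le\zeta$ implies $\theta\in\Theta_*$ and $\sigma^2\ge\sigma_0^2/2$.

*Step 1: a test.* Let $P$ project onto the orthogonal complement of the columns of $\Omega_0^{-1/2}X$. For large $n$,

$$
\|PJ(\chi)P\|_F\ge\|J(\chi)\|_F-2\sqrt p\,\|J(\chi)\|\ge c_1\sqrt n\,\|\chi\|.
$$

For $\chi\ne0$, set $Q_\chi=PJ(\chi)P/\|PJ(\chi)P\|_F$ and $S(\chi)=z^\top Q_\chi z-\operatorname{tr}Q_\chi$. Define

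$$
\mathcal E=\Big\{\|z\|^2\le ns,\ \ \sup_{\chi\ne0}S(\chi)\le c_1\zeta\sqrt n/2\Big\}.
$$

The $Q_\chi$ lie on the unit sphere of a matrix space of dimension at most $\bar q+1$. Expanding in an orthonormal basis gives $E_{\theta_0}\sup_\chi S(\chi)^2\le2(\bar q+1)$. By Markov's inequality, $P_{\theta_0}(\mathcal E^c)=O(1/n)$.

We claim that, for a large enough constant $C_1$,

$$
P_\theta(\mathcal E)\le2e^{-cn}\ \text{ if }\|\chi\|>\zeta,\qquad P_\theta(\mathcal E)\le\tau^{-cn}\ \text{ if }\tau\ge n^{C_1}. \tag{12}
$$

For the first bound, we use the Hanson–Wright inequality (Rudelson and Vershynin, 2013): for a standard Gaussian vector $x$,

$$
\Pr(|x^\top Qx-\operatorname{tr}Q|\ge t)\le2\exp\{-c\min(t^2/\|Q\|_F^2,\ t/\|Q\|)\}.
$$

Under $P_\theta$, the vector $Pz$ is centered and $S(\chi)$ has mean $\|PJ(\chi)P\|_F$. On $\mathcal E$, it falls below its mean by at least $t=c_1\sqrt n\|\chi\|/2$. By (11), its standardized matrix $Q$ satisfies $\|Q\|_F\le C(1+\|\chi\|)$ and $\|Q\|\le C(1+\|\chi\|)/\sqrt n$. The first bound follows.

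For the second bound, suppose first that $\tau=\|\chi\|$. By (11) and $s\le n^C$, at least $cn$ eigenvalues of $J(\chi)$ have modulus at least $n^{-C}\tau$. They are positive for large $C_1$, because $J(\chi)\succeq-I$. The corresponding coordinates of $z$ are independent. Each lies in $[-\sqrt{ns},\sqrt{ns}]$ with probability at most $n^C\tau^{-1/2}\le\tau^{-1/4}$.

Suppose instead that $\tau=\|\beta-\beta_0\|$. The mean of $z$ then has norm at least $n^{-C}\tau\ge2\sqrt{ns}$, and the variance in its direction is at most $C\tau$. Hence $P_\theta(\mathcal E)\le\exp(-n^{-C}\tau)\le\tau^{-n}$. This proves (12).

*Step 2: posterior tails.* Let $\mathcal G=\{\|\chi\|\le\zeta,\ \tau\le n^{C_1}\}$. For $t\ge1$, the set $\{\tau\le t\}$ has Lebesgue measure at most $(Ct)^{p+\bar q+1}$, and $1+\|f\|^2\le(nt)^C$ on it. Apply the first bound in (12) where $\tau\le n^{C_1}$, and the second on dyadic shells beyond. Assumptions 2 and 4 and Fubini's theorem give

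$$
E_{\theta_0}\Big[1_{\mathcal E}\int_{\mathcal G^c}(1+\|f\|^2)e^{\ell(\theta)-\ell(\theta_0)}\pi(d\theta)\Big]=\int_{\mathcal G^c}(1+\|f\|^2)P_\theta(\mathcal E)\,\pi(d\theta)\le e^{-cn}. \tag{13}
$$

Next, let $\mathcal B_n$ be the ball of radius $n^{-C_2}$ about $\theta_0$. For large $C_2$, the Gaussian Kullback–Leibler formula gives, on this ball,

$$
\mathrm{KL}(P_{\theta_0}\,\|\,P_\theta)\le Cs\|\chi\|^2+n^C\|\beta-\beta_0\|^2\le1.
$$

The negative part of $\ell(\theta_0)-\ell(\theta)$ has mean at most one, so its positive part has mean at most two. Since $\pi(\mathcal B_n)\ge e^{-o(n)}$, Jensen's and Markov's inequalities yield

$$
\int e^{\ell(\theta)-\ell(\theta_0)}\pi(d\theta)\ge e^{-o(n)-O_P(1)}.
$$

Together with (13), this shows that with probability tending to one, $\Pi_n$ is proper and

$$
\int_{\mathcal G^c}(1+\|f\|^2)\,d\Pi_n\le e^{-cn}. \tag{14}
$$

*Step 3: conclusion.* On $\mathcal E$ and for $\theta\in\mathcal G$, (10) gives

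$$
H(\theta)\le nq+C(1+\lambda_+)\|\Omega_0^{-1/2}(y-X\beta)\|^2\le n^C.
$$

Also $\|f\|\le n^C$ on $\mathcal G$. By (14), $\int\|f\|^2d\Pi_n\le n^C$, and both $\eta$ and $\int\xi\|f\|^2d\Pi_n$ are at most $n^C\delta_r+e^{-cn}$. For $r\ge C'\log n$ we have $\eta\le1/2$, and (8) proves the theorem.

For the widening bounds mentioned after the theorem, Steps 1 and 2 concern only $\Pi_n$ and can be run with fixed bounds. Step 3 remains valid because $\lambda_+=\gamma_+\le n$, and $1-\rho\ge\gamma_+^{-2}$ gives the stated degree. ∎

### S.5 A lemma for the lower bound

Let $\mathcal K(M)=\{(M^{-1})_{11}\}^2$. We show that this function has order $r^{2q-1}$ translates that are linearly independent with margin $e^{-Cr}$.

**Lemma S.1** *Fix $0<h\le1/(16q)$. For $r\ge1$, put $N_0=\binom{r+2q-1}{2q-1}$. There are an integer $l\in(N_0/2,N_0]$ and symmetric matrices $E_1,\ldots,E_l,F_1,\ldots,F_l$ with entries in $[-h,h]$ such that*

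$$
\max_b\Big|\sum_{a=1}^lx_a\mathcal K(I+E_a+F_b)\Big|\ge e^{-Cr}\max_a|x_a|\qquad\text{for all }x\in\mathbb R^l,
$$

*where $C$ depends only on $q$ and $h$.*

**Proof.** Use the entries $M_{ab}$, $a\le b$, as coordinates. Note that $\log N_0\le Cr$.

*Step 1: a nonzero integer minor.* The Neumann series shows that

$$
\mathcal K(I+E+F)=\sum_{\alpha,\alpha'}c_{\alpha\alpha'}E^\alpha F^{\alpha'},\qquad c_{\alpha\alpha'}=\frac{\partial^{\alpha+\alpha'}\mathcal K(I)}{\alpha!\,\alpha'!}\in\mathbb Z,
$$

where $\alpha,\alpha'$ are multi-indices.

Let $\mathcal D$ be the determinant of the operator matrix with diagonal entries $\partial_{aa}$ and off-diagonal entries $\partial_{ab}/2$. Gårding's symmetric Cayley identity (Caracciolo et al., 2013, Theorem 2.2) states that

$$
\mathcal D(\det M)^t=t\big(t+\tfrac12\big)\cdots\big(t+\tfrac{q-1}2\big)(\det M)^{t-1}.
$$

Differentiating at $t=0$ shows that $\mathcal D\log\det M$ is a positive multiple of $1/\det M$. For $M\succ0$, the latter is a positive multiple of $\int_{\mathbb C^q}e^{-z^*Mz}dz$. Since $\mathcal K=-\partial_{11}^2\log\det M$,

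$$
\mathcal D\mathcal K(M)=-c_q\int_{\mathbb C^q}|z_1|^4e^{-z^*Mz}dz,\qquad c_q>0.
$$

Write $z^*Mz=\sum_{a\le b}M_{ab}u_{ab}$, where $u_{aa}=|z_a|^2$ and $u_{ab}=2\operatorname{Re}(\bar z_az_b)$ for $a<b$. Then

$$
\partial^{\alpha+\alpha'}\mathcal D\mathcal K(I)=-c_q(-1)^{|\alpha|+|\alpha'|}\int u^\alpha u^{\alpha'}|z_1|^4e^{-\|z\|^2}dz. \tag{15}
$$

Restrict $\alpha,\alpha'$ to the $N_0$ multi-indices of degree at most $r$ supported on the diagonal and the first row. These $2q-1$ coordinates of $u$ take every value in the open set $\{u_{aa}>0\text{ for all }a,\ u_{1a}^2<4u_{11}u_{aa}\text{ for }a>1\}$. Their monomials are therefore linearly independent, and the matrix (15) is nonsingular.

Each column of (15) is a linear combination of the columns $\{\partial^{\alpha+\alpha''}\mathcal K(I)\}_\alpha$ with $|\alpha''|\le r+q$. Hence $(c_{\alpha\alpha'})_{|\alpha|\le r,\,|\alpha'|\le r+q}$ has a nonzero minor $\det(c_{\alpha_a\alpha'_b})$ of order $N_0$. Being an integer, it has modulus at least one.

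*Step 2: from coefficients to real values.* Consider

$$
\Phi(E_1,\ldots,E_{N_0},F_1,\ldots,F_{N_0})=\det\{\mathcal K(I+E_a+F_b)\}_{a,b\le N_0}.
$$

The minor from Step 1 is the coefficient of $\prod_aE_a^{\alpha_a}\prod_bF_b^{\alpha'_b}$ in $\Phi$. This monomial has degree $d\le N_0(2r+q)$. Let $\Phi_d$ be the homogeneous part of $\Phi$ of degree $d$.

Following Visser (1946), replace every variable of $\Phi_d$ by the cosine of its own angle. The Fourier coefficient at the exponent of our monomial equals $2^{-d}$ times the minor. Thus $|\Phi_d(x^*)|\ge2^{-d}$ at some real point $x^*$ with coordinates in $[-1,1]$.

Put $\varphi(z)=\Phi(zx^*)$ and $t_0=1/(4q)$. For complex $|z|\le t_0$, every argument of $\mathcal K$ is within operator distance $1/2$ of $I$, so $|\mathcal K|\le4$. Hence $\varphi$ is holomorphic there and $|\varphi|\le(4N_0)^{N_0}$. Cauchy's estimate gives $\max_{|z|=t_0/2}|\varphi|\ge(t_0/4)^d$.

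The two-constants theorem (Ransford, 1995, Section 4.3), applied to the disc slit along $[-h,h]$, gives $\vartheta\in(0,1)$ depending only on $h/t_0$ such that

$$
\max_{|z|=t_0/2}|\varphi|\le\Big(\max_{[-h,h]}|\varphi|\Big)^\vartheta\Big(\max_{|z|\le t_0}|\varphi|\Big)^{1-\vartheta}.
$$

It follows that $\max_{[-h,h]}|\varphi|\ge e^{-CrN_0}$.

*Step 3: a well-conditioned matrix.* We use the maximal-volume idea of Goreinov and Tyrtyshnikov (2001). Let $v_l$ be the maximum of $|\det\{\mathcal K(I+E_a+F_b)\}_{a,b\le l}|$ over symmetric matrices with entries in $[-h,h]$, and let $v_0=1$. Step 2 gives $v_{N_0}\ge e^{-CrN_0}$. Expansion along a row gives $v_l\le4lv_{l-1}$, so $v_l>0$ for all $l\le N_0$.

The ratios $v_l/v_{l-1}$ have product $v_{N_0}$, and each is at most $4N_0\le e^{Cr}$. Therefore $v_l/v_{l-1}\ge e^{-Cr}$ for some $l>N_0/2$, with a larger $C$. By Cramer's rule, a matrix attaining $v_l$ has an inverse whose entries are at most $e^{Cr}$ in modulus. Since $l\le e^{Cr}$, the lemma follows. ∎

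### S.6 Proof of Theorem 4.4

**Upper bounds.** Use case (ii) with $a_+=K^3$ and with $\gamma_+$ large enough that $\Theta_*$ contains the support of the prior. On this support, $H\le Cn$, so (8) gives $W_2^2\le Cn\rho^r$ once $\eta\le1/2$. Since $n\le\epsilon^{-2}$, a degree of order $\log(1/\epsilon)$ gives error at most $\epsilon/2$. The messages are continuous and have $O\{\log^{2q-1}(1/\epsilon)\}$ entries. Alternatively, the raw data take $O(m)$ entries.

The entries of (5) are bounded by $nC^r$, and their coefficients in (6) are bounded by $C^r$ on the support. Rounding each to $C\log(1/\epsilon)$ bits changes $\tilde\ell$ by at most $\epsilon^3$. The same holds for rounding the raw data, since each subject's log-likelihood is Lipschitz in its data on a neighborhood of the allowed values. Such a change moves the posterior by $O(\epsilon^3)$ in total variation, and hence by $O(\epsilon^{3/2})$ in $W_2$.

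**Lower bounds.** We construct two data sets with identical messages and separated posteriors. In both, $s_i=q$, $Z_i=I$, and $X_i=0$, so the model is $y_i\sim N(0,R_i+D)$.

Let $\mu=1+\gamma_0$, and let $h$ be a small constant chosen in Step 2. For $r\ge1$, take $l,E_a,F_b$ from Lemma S.1 and put $N=\min(m,l)$. Suppose that the messages either are continuous with values in $\mathbb R^{N-1}$ or have at most $rN$ bits.

*Step 1: subsets with identical messages.* Let $k'=\lfloor k/2\rfloor$. In each of the first $k'$ subsets, label the subjects by $a\in\{1,\ldots,N\}$, using label $a$ exactly $m_a\ge m/(2N)$ times. For $t\in[0,h]^N$, give a subject with label $a$ the data

$$
R_i=I+\mu E_a,\qquad y_i=(\sqrt{t_a},0,\ldots,0)^\top.
$$

For every $j\le k'$, there are $t_j,t'_j$ with the same message and $\|t_j-t'_j\|_\infty\ge h2^{-r}$. For bit messages, apply the pigeonhole principle to a grid of $(2^r+1)^N$ points. For continuous messages, apply the Borsuk–Ulam theorem to the boundary of the cube: a continuous map from an $(N-1)$-sphere to $\mathbb R^{N-1}$ identifies two antipodal points. This use of the theorem follows DeVore et al. (1989).

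Changing $t_j$ to $t'_j$ adds to the log-likelihood the function

$$
\Lambda_j(D)=-\frac12\sum_{a\le N}m_a(t'_{ja}-t_{ja})\{(I+\mu E_a+D)^{-1}\}_{11}.
$$

At $D_b=\gamma_0I+\mu F_b$,

$$
\partial_{11}\Lambda_j(D_b)=\frac1{2\mu^2}\sum_{a\le N}m_a(t'_{ja}-t_{ja})\mathcal K(I+E_a+F_b).
$$

Lemma S.1 and $N\le l\le e^{Cr}$ give $\max_b|\partial_{11}\Lambda_j(D_b)|\ge me^{-Cr}$. Since $k'm\ge n/3$, some point $D_*$ among the $D_b$ satisfies $\sum_j|\partial_{11}\Lambda_j(D_*)|\ge ne^{-Cr}$, after enlarging $C$. Interchange $t_j$ and $t'_j$ where necessary to make these derivatives nonnegative. Then $\Lambda=\sum_j\Lambda_j$ satisfies

$$
\|\nabla\Lambda(D_*)\|_F\ge\omega:=ne^{-Cr},\qquad\sup_{D\succeq0}\|\nabla^2\Lambda(D)\|\le Cn. \tag{16}
$$

*Step 2: placing the posterior at $D_*$.* Give the remaining subjects, who number at least $n/2$, the matrix $R_i=I$ and responses with $\sum y_iy_i^\top=nS$. We choose $S$ below. For the data set using the $t_j$, the log-likelihood satisfies, up to a constant,

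$$
\ell(D)/n=-\tfrac12\log\det(I+D)-\tfrac12\operatorname{tr}\{S(I+D)^{-1}\}+g(D),
$$

where

$$
g(D)=-\frac1{2n}\sum_{i\le k'm}\big\{\log\det(R_i+D)-\log\det(I+D)+y_i^\top(R_i+D)^{-1}y_i\big\}.
$$

On $D\succeq0$, the function $g$ and its first two derivatives are $O(h)$, with constants independent of $h$. Choose

$$
S=(I+D_*)-2(I+D_*)\nabla g(D_*)(I+D_*)=\mu I+O(h).
$$

Then $\nabla\ell(D_*)=0$, and $S\succ0$ for small $h$. To realize $S$, split the remaining subjects into $q$ groups of nearly equal sizes $n_1,\ldots,n_q$. Give each member of group $a$ the $a$th column of $(n/n_a)^{1/2}S^{1/2}$ as its response. Both data sets then lie in $\mathcal C_K$ for a constant $K$.

The function $\ell/n$ and its first two derivatives are within $O(h)$ of those of

$$
-\tfrac12\big[\log\det(I+D)+\mu\operatorname{tr}\{(I+D)^{-1}\}\big].
$$

This function has a unique nondegenerate maximum at $\gamma_0I$ and tends to $-\infty$ at infinity. We can therefore fix a small ball $\mathcal B$ about $\gamma_0I$, and then $h$, so that:

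- the prior density of $D$ is bounded above and away from zero on $\mathcal B$;
- $D_*$ lies in the concentric ball of half the radius;
- $-CnI\preceq\nabla^2\ell\preceq-cnI$ on $\mathcal B$;
- $\ell\le\ell(D_*)-cn$ outside $\mathcal B$.

Thus $\int e^{\ell-\ell(D_*)}d\pi\le Cn^{-\bar q/2}$. Under the posterior $\Pi$ of this data set, the density of $D$ is consequently at least $cn^{\bar q/2}$ on $\{\|D-D_*\|_F\le n^{-1/2}\}$.

*Step 3: separating the posteriors.* The data set using the $t'_j$ and the same remaining subjects produces identical messages. Its posterior is $\Pi'=e^{\Lambda-\Lambda_0}\Pi$ for a constant $\Lambda_0$.

Put $x=\min(1,\omega/\sqrt n)$ and $\delta=c_2xn^{-1/2}$, where $c_2$ is small. By (16), $\Lambda$ differs from its linearization at $D_*$ by at most $\omega\delta/8$ within distance $\delta$ of $D_*$. Consider the two balls of radius $\delta/4$ centered at

$$
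D_*\pm\frac\delta2\,\frac{\nabla\Lambda(D_*)}{\|\nabla\Lambda(D_*)\|_F}.
$$

On one of them $\Lambda-\Lambda(D_*)\ge\omega\delta/8$, and on the other $\Lambda-\Lambda(D_*)\le-\omega\delta/8$. Hence on at least one ball, with center $D^\circ$, the function $e^{\Lambda-\Lambda_0}-1$ has constant sign and modulus at least $c\min(1,\omega\delta)\ge cx^2$.

The function $\theta\mapsto(\delta/4-\|LL^\top-D^\circ\|_F)_+$ is $C$-Lipschitz, because it vanishes unless $L$ lies in a fixed bounded set. Integrating it against $\Pi'-\Pi$ and using the density bound from Step 2 gives

$$
W_2(\Pi,\Pi')\ge cx^2\delta^{\bar q+1}n^{\bar q/2}\ge cn^{-1/2}x^{\bar q+3}\ge c_3\min(n^{-1/2},e^{-C_3r}).
$$

Take $r=\lfloor\log(1/\epsilon)/(2C_3)\rfloor$. If $c_0<c_3/2$ and $n_0$ is large, then $r\ge1$ and

$$
W_2(\Pi,\Pi')\ge c_3\min(n^{-1/2},\epsilon^{1/2})>2\epsilon.
$$

The rule returns the same measure for both data sets, so it is not $\epsilon$-accurate. Therefore $N_{\rm real}(\epsilon)\ge N$ and $N_{\rm bit}(\epsilon)>rN$. Since $l\ge cr^{2q-1}$ and $r\asymp\log(1/\epsilon)$, both lower bounds follow. ∎
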